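\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Detecting hyperbolic geometry from a sample:\\ when squares come before triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weighted triangles reveal the geometry of a fully observed scale-free network. Often, however, only a sample of the network is available. We ask how small this sample can be. We test the geometric inhomogeneous random graph with $n$ vertices and known degree exponent $\tau\in(2,3)$ against the class of non-geometric random graphs with the same weight distribution and comparable connection probabilities. For vertex, edge and star sampling we find the order of the detection threshold, including its logarithmic factors. In each case, geometry becomes detectable at the scale where the sample acquires its first cycles, and below this scale every test fails. These cycles need not be triangles. For $\tau<5/2$, the neighbor lists of slightly more than $n^{\tau-2}$ random vertices reveal geometry through four-cycles, polynomially earlier than they contain any triangle. We also show that vertex sampling is optimal among all non-adaptive designs, in terms of the order of the number of inspected pairs.
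\end{abstract}
\maketitle

\section{Introduction}
A latent geometry offers one explanation for two common features of complex networks: heavy-tailed degrees and strong clustering~\cite{boguna}. The hyperbolic random graph~\cite{krioukov} and the geometric inhomogeneous random graph (GIRG)~\cite{bringmann} produce both features by letting popular vertices and nearby vertices connect. Since the positions are hidden, evidence for such a geometry has to come from the edges.

Michielan, Litvak and Stegehuis~\cite{mls} pointed out that hubs can mask this evidence. When the degree exponent $\tau$ is below $7/3$, geometric and non-geometric networks have triangle counts of the same order. Their remedy is the weighted triangle count $W$, in which each triangle is divided by the product of its three degrees. Later work treats geometry confined to part of a network~\cite{bet}, weak geometry~\cite{weak}, and inference of the dimension~\cite{friedrich}. These results concern fully observed networks.

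At the end of~\cite{mls}, subsampling is suggested as a way to follow the growth of $W$ in a single network. This leads to a more basic question: how much of a network must be sampled before its geometry can be detected at all, and are triangles then the first to show it?

The closest results that we know concern high-dimensional geometry without hubs. There, signed triangles are the standard statistic for a fully observed graph~\cite{bubeck,mao}. Brennan, Bresler and Huang~\cite{brennan} showed that four-cycles also matter when only some entries of a Wishart matrix are observed, and Bangachev and Bresler~\cite{bangachev} studied low-degree tests for partially observed geometric graphs. In our setting the dimension is fixed and the obstacle is different. The sample is extremely sparse, while it still contains vertices of very large degree.

In this paper we determine the detection threshold of the GIRG under three classical sampling designs, for every $\tau\in(2,3)$. For edge and star sampling with small $\tau$, there is a range of sampling rates in which geometry is detectable although $W=0$. We also find the order of the number of vertex pairs that the best non-adaptive design has to inspect. The impossibility results rest on a general inequality, which bounds the distance between a geometric and a non-geometric graph by a sum over cycles.

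\paragraph*{Notation.}
Limits are taken as $n\to\infty$, and w.h.p.\ means with probability tending to one. We write $f\ll g$ if $f/g\to0$, and $f\asymp g$ if $f/g$ stays between two positive constants. A \emph{square} is a cycle of length four. Throughout,
\[
a=(3-\tau)/2\in(0,1/2).
\]

\section{Models}
We use the GIRG of~\cite{mls}. Fix $\tau\in(2,3)$, $h_0>0$, a dimension $d\ge1$, and $\gamma\in(1,\infty]$. The vertices $1,\dots,n$ have independent weights with $\P(h_i>y)=(y/h_0)^{1-\tau}$ for $y\ge h_0$, and mean $\mu$. They also have independent uniform positions $x_i$ on the torus $\mathbb{T}^d=\mathbb{R}^d/\mathbb{Z}^d$ with the maximum norm. Given these variables, edges are independent, with probabilities
\begin{equation}\label{eq:girg}
p_{ij}=K\min\Big(\frac{h_ih_j}{\mu n\|x_i-x_j\|^d},1\Big)^{\gamma},
\end{equation}
where $K=(1-1/\gamma)2^{-d}$.

Let $\kappa_{ij}=\min(h_ih_j/(\mu n),1)$. By an inhomogeneous random graph (IRG) we mean any graph with weights as above in which, given the weights, edges are independent with symmetric probabilities $f_n(h_i,h_j)$ satisfying
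\begin{equation}\label{eq:irg}
K\kappa_{ij}\le f_n(h_i,h_j)\le\kappa_{ij}.
\end{equation}
The IRG of~\cite{mls} is the case $f_n=\kappa$. Another example is the \emph{matched IRG}, whose connection probability $\bar p_{ij}$ is the average of \eqref{eq:girg} over the positions. Indeed, $(2\|x_i-x_j\|)^d$ is uniform on $[0,1]$, so that
\[
\bar p_{ij}=K\int_0^1\min(r/v,1)^\gamma\,dv,\qquad r=\frac{2^dh_ih_j}{\mu n}.
\]
The integral lies between $\min(r,1)$ and $\min(r/(1-1/\gamma),1)$, which gives \eqref{eq:irg}.

We require a test to work against every IRG. Otherwise it could exploit differences unrelated to geometry. For example, two very large hubs connect with probability $K$ in the GIRG, and with probability one when $f_n=\kappa$.

A \emph{design} is a random graph $\Gamma$ on the same vertices, independent of the network and of its weights and positions. Its edges are the inspected pairs, and $|\Gamma|$ is their number. The \emph{sample} consists of the network edges that lie in $\Gamma$. We observe the design and the sample, but no weights or positions. Three standard designs~\cite{kolaczyk} with rate $s$ are the following.
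\begin{itemize}
\item \emph{Vertex sampling.} Vertices are selected independently with probability $s$, and all pairs of selected vertices are inspected.
\item \emph{Edge sampling.} Pairs are inspected independently with probability $s$.
\item \emph{Star sampling.} Vertices are selected as \emph{egos} independently with probability $s$, and all pairs containing an ego are inspected. Thus we see the labeled neighbor list of each ego, but no edges between non-egos.
\end{itemize}

The \emph{risk} of a test is its probability of missing geometry in the GIRG, plus its largest probability of reporting geometry in an IRG. Tests may be randomized and may depend on $n$ and the parameters. Geometry is \emph{detectable} if the smallest possible risk tends to $0$. It is \emph{undetectable} if this risk tends to $1$, the risk of guessing.

\section{Sampling thresholds}
Our main result locates the threshold for each of the three designs.

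\begin{table}[b]
\caption{\label{tab}The threshold rate $s^*$. The transition point is $\tau_c=7/3$ for vertex and edge sampling, and $\tau_c=5/2$ for star sampling.}
\begin{ruledtabular}
\begin{tabular}{lccc}
Design & $\tau<\tau_c$ & $\tau=\tau_c$ & $\tau>\tau_c$\\
\colrule
Vertex & $n^{-(3-\tau)/2}$ & $(n\log n)^{-1/3}$ & $n^{-1/3}$\\
Edge & $n^{-(3-\tau)/2}(\log n)^{-1/4}$ & $(n\log n)^{-1/3}$ & $n^{-1/3}$\\
Star & $n^{-(3-\tau)}$ & $n^{-1/2}/\log n$ & $n^{-1/2}$
\end{tabular}
\end{ruledtabular}
\end{table}

\begin{theorem}\label{thm:main}
Consider vertex, edge or star sampling at rate $s$, and let $s^*$ be as in Table~\ref{tab}.
\begin{enumerate}
\item[(i)] If $s\ll s^*$, then geometry is undetectable. The GIRG cannot be distinguished from the matched IRG even if all weights are revealed, and its sample is w.h.p.\ a forest.
\item[(ii)] If $s\gg s^*$, then geometry is detectable, by a test that uses no parameters other than $n$, $\tau$ and $s$. The sample of the GIRG w.h.p.\ contains a triangle or a square.
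\end{enumerate}
\end{theorem}

We prove (i) in Appendix~\ref{app:lower} and (ii) in Appendix~\ref{app:tests}. To compare these thresholds with the appearance of triangles, let
\begin{equation}\label{eq:T}
T_n=\begin{cases}n^{3a},&\tau<7/3,\\ n\log n,&\tau=7/3,\\ n,&\tau>7/3.\end{cases}
\end{equation}
By Appendix~\ref{app:cycles}, the expected number of triangles is $O(T_n)$ in the GIRG and in every IRG. A given triangle enters an edge sample with probability $s^3$, and a star sample with probability at most $3s^2$. Markov's inequality therefore gives the following.

\begin{corollary}\label{cor}
Suppose that we use either
\begin{itemize}
\item edge sampling, with $\tau<7/3$ and $s^*\ll s\ll T_n^{-1/3}$, or
\item star sampling, with $\tau\le5/2$ and $s^*\ll s\ll T_n^{-1/2}$.
\end{itemize}
Then geometry is detectable, while w.h.p.\ the sample has no triangles, in the GIRG and in every IRG.
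\end{corollary}

In these ranges, every weighting of triangles gives zero. For edge sampling the range spans a factor $(\log n)^{1/4}$. For star sampling with $\tau<5/2$ it spans a power of $n$. For instance, when $\tau=2.2$, any number of egos $\gg n^{0.2}$ suffices, whereas a number $\ll n^{0.4}$ shows no triangle.

\section{Light cycles}
Our tests follow the principle of~\cite{mls} that a cycle through vertices of lower degree is stronger evidence for geometry. We explain the idea here, and specify the tests in Appendix~\ref{app:tests}.

Consider cycles of length $k$ in which the product of the weights along each edge is of order $m\ll n$. In an IRG, each edge is present with probability of order $m/n$. In the GIRG, the closing edge of the cycle has constant probability, because the other edges have already placed its endpoints close together. Geometry therefore multiplies the number of such cycles by about $n/m$. Just above the threshold, we can choose $m$ so that the sample of the GIRG has many of these cycles and the sample of an IRG has none. Sample degrees estimate the relevant weights well enough to recognize them.

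The advantage of squares comes from parity. On a triangle, all three weights must be of order $\sqrt m$. On a square, they may alternate between $g$ and $m/g$ for any $g$. Under edge sampling, about $\log n$ scales of $g$ contribute equally. Under star sampling, two egos of moderate weight can share two of the largest hubs as neighbors, and these hubs need not be selected.

The underlying counts are familiar for complete networks. The extra logarithm for even cycles in IRGs appears in~\cite{janssen}, and the competition between geometric and hub-dominated subgraphs of GIRGs is analyzed in~\cite{cliques,walter}. The rate $n^{-a}$ is also the critical scale for percolation on scale-free IRGs~\cite{bhamidi}. These results do not determine what an arbitrary test can learn from a sample, which is our next topic.

\section{Samples without cycles}
Any fixed forest has the same probability of being a subgraph of the GIRG as of the matched IRG. This does not yet imply that a sample without cycles is uninformative. Every inspected pair that is \emph{not} an edge also carries information on the positions, and these pairs form a huge number of cycles. The next inequality controls edges and non-edges together.

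\begin{theorem}\label{thm:flip}
Let $\Gamma$ be a finite simple graph whose vertices have independent uniform positions in $\mathbb{T}^d$. For each edge $e$, let $p_e:\mathbb{T}^d\to[0,1]$ be measurable, with $p_e(-x)=p_e(x)$ and integral $\bar p_e$. Let $G_1$ keep each edge $e=ij$ with probability $p_e(x_i-x_j)$, independently given the positions. Let $G_0$ keep each edge independently with probability $\bar p_e$. Then the total variation distance between their laws satisfies
\begin{equation}\label{eq:flip}
d_{\rm TV}(G_1,G_0)\le\sum_C|C|\,2^{|C|}\min_{f\in C}\prod_{e\in C\setminus\{f\}}\bar p_e,
\end{equation}
where the sum is over the cycles of $\Gamma$, and $|C|$ is the length of $C$.
\end{theorem}

There is no condition on the degrees, so hubs are allowed. The proof, in Appendix~\ref{app:flip}, reflects a cluster of vertices through a random point without changing the graph. This move is borrowed from cluster Monte Carlo algorithms~\cite{wolff,dress}. Bounding information by connection probabilities is also the idea behind information percolation~\cite{polyanskiy,abbe}. Here the connections depend on the positions, which lets us charge an edge its average probability $\bar p_e$ instead of its maximal probability. For a typical pair in the GIRG, these two differ by a factor of order $n$.

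\section{Optimal designs}
Theorem~\ref{thm:flip} applies to any set of inspected pairs. We can therefore ask whether a carefully chosen design does better than the three standard ones. Let
\[
M^*=n^2T_n^{-2/3}=\begin{cases}n^{\tau-1},&\tau<7/3,\\ n^{4/3}(\log n)^{-2/3},&\tau=7/3,\\ n^{4/3},&\tau>7/3.\end{cases}
\]

\begin{theorem}\label{thm:design}
For every design that is independent of the network and has $\E|\Gamma|\ll M^*$, the conclusions of Theorem~\ref{thm:main}(i) hold. For vertex sampling with $\E|\Gamma|\gg M^*$, geometry is detectable.
\end{theorem}

The first statement is proved in Appendix~\ref{app:lower}. The second follows from Theorem~\ref{thm:main}(ii), since vertex sampling has $\E|\Gamma|\asymp s^2n^2$ and $s^*=T_n^{-1/3}$. The other two designs have $\E|\Gamma|\asymp sn^2$. By this measure, star sampling is also optimal when $\tau<7/3$, while edge sampling never is.

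\section{Conclusion and discussion}
We have found how large a vertex, edge or star sample must be to reveal the geometry of a GIRG. The threshold is the scale of the first cycles, and its order does not depend on $d$ or $\gamma$. Triangles attain it under vertex sampling. They miss it under edge sampling when $\tau<7/3$ and under star sampling when $\tau\le5/2$, where squares attain it instead. The exponent $7/3$, which limits the plain triangle count in~\cite{mls}, also marks a transition in the cost of the best non-adaptive design.

Our results have some limitations. The impossibility statements use the matched IRG, and we make no such claim when $f_n=\kappa$ is the only null model. The tests are asymptotic and assume that $\tau$ is known. Finally, we have not treated adaptive procedures such as crawling, or determined the limiting risk when $s/s^*$ tends to a positive constant.

\appendix

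\section{Upper bound for the total variation distance}\label{app:flip}
We prove Theorem~\ref{thm:flip}. Replace the functions $p_e$ by the constants $\bar p_e$, one edge at a time. This transforms $G_1$ into $G_0$. Consider the step at $e=ij$. At that moment each other edge $f$ has an even function $q_f\in\{p_f,\bar p_f\}$ with integral $\bar p_f$. Put $q_e=p_e$.

Take independent uniform variables $U_f\in[0,1]$ and $z\in\mathbb{T}^d$. Define two subgraphs $F,F'$ of $\Gamma-e$ by declaring, for $f=vw$,
\begin{align*}
f\in F&\iff U_f<q_f(x_v-x_w),\\
f\in F'&\iff U_f<q_f(x_v+x_w-z).
\end{align*}
For a set $\mathcal A$ of graphs, let $\psi(F)=\mathbf 1_{\mathcal A}(F+e)-\mathbf 1_{\mathcal A}(F)$. The step at $e$ decreases the probability of $\mathcal A$ by
\[
\E\big[(p_e(x_i-x_j)-\bar p_e)\psi(F)\big]=\E[\Delta\,\psi(F)],
\]
where
\[
\Delta=p_e(x_i-x_j)-p_e(x_i+x_j-z).
\]
The equality holds because $F$ does not depend on $z$.

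Let $S$ be the vertex set of the component of $i$ in $F\cup F'$. Fix a set $S_0$ with $i\in S_0$ and $j\notin S_0$. Let $\Phi$ replace $x_v$ by $z-x_v$ for all $v\in S_0$, leaving all other variables unchanged. This is a measure-preserving involution. It acts on the two quantities $x_v-x_w$ and $x_v+x_w-z$ as follows:
\begin{itemize}
\item if both or neither of $v,w$ lie in $S_0$, each is preserved up to sign;
\item if exactly one lies in $S_0$, they are interchanged up to sign.
\end{itemize}
On the event $\{S=S_0\}$, pairs of the second kind belong to neither $F$ nor $F'$. Since all $q_f$ are even, $\Phi$ then preserves both $F$ and $F'$. Hence it maps this event onto itself and preserves $\psi(F)$, while it changes the sign of $\Delta$. Therefore $\E[\Delta\psi(F);S=S_0]=0$. Summing over $S_0$ gives
\[
|\E[\Delta\psi(F)]|\le\E[|\Delta|;\,j\in S].
\]

If $j\in S$, then $F\cup F'$ contains a path that forms a cycle with $e$. Conditioning on the positions and $z$, and using a union bound, the right-hand side is at most
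\[
\sum_{C\ni e}\E\prod_{f=vw\in C}\big[q_f(x_v-x_w)+q_f(x_v+x_w-z)\big].
\]
In each product, bound any one factor by $2$. The remaining edges form a path. Integrating out its vertices from one end gives a factor $2\bar p_f$ for each of its edges. Summing over the steps $e$ counts each cycle $|C|$ times, and proves \eqref{eq:flip}.\qed

\section{Upper bounds for cycle probabilities}\label{app:cycles}
From now on, $B$ denotes a constant that depends only on $\tau,h_0,d,\gamma$ and may change from line to line. We take $n$ large and write $\log_+x=\max(\log x,0)$. For a cycle $C$, define
\[
\omega(C)=\min_{f\in C}\prod_{e\in C\setminus\{f\}}\kappa_e=\frac{\prod_{e\in C}\kappa_e}{\max_{e\in C}\kappa_e}.
\]
Given the weights, $C$ is present with probability at most $\omega(C)$ in every IRG. The same holds in the GIRG, by dropping one edge and integrating along the remaining path. Below, sums over $u$ run over the numbers $1,\frac12,\frac14,\dots$ that are at least $h_0^2/(\mu n)$.

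\begin{lemma}\label{lem:cycle}
For every cycle $C$ of length $k\ge3$,
\begin{equation}\label{eq:cycle}
\E\,\omega(C)\le(Bn^{a-1})^k\sum_uu^{ak-1}\ell(u),
\end{equation}
where $\ell(u)=1$ for odd $k$ and $\ell(u)=\log(2+un)$ for even $k$. Moreover, let $vw$ be an edge of $C$ and $H_v,H_w>0$. Then $\E[\omega(C);\,h_v\le H_v,\,h_w\le H_w]$ satisfies the same bound with
\[
\ell(u)=1+\log_+\frac{H_vH_w}{un}.
\]
\end{lemma}

\begin{proof}
Label the vertices cyclically by $1,\dots,k$. There is a $u$ with $u/2<\max_{e\in C}\kappa_e\le u$. Hence
\[
\omega(C)\le\sum_u\frac2u\,\Pi_u,\qquad \Pi_u=\prod_{i=1}^k\min\Big(u,\frac{h_ih_{i+1}}{\mu n}\Big).
\]
Substitute $h_i=\sqrt{u\mu n}\,e^{t_i}$ and put $y_i=t_i+t_{i+1}$. On the region where all $h_i\ge h_0$, the joint density of the $t_i$ is
\[
\prod_i(\tau-1)(h_i/h_0)^{1-\tau}\le\big(B(un)^{a-1}\big)^k\prod_ie^{(a-1)y_i}.
\]
Also $\Pi_u=u^k\prod_i\min(1,e^{y_i})$. Since $a<1/2$, we have $e^{(a-1)y}\min(1,e^y)\le e^{-a|y|}$. Therefore
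\begin{equation}\label{eq:Pi}
\E\,\Pi_u\le(Bu^an^{a-1})^k\int\prod_{i=1}^ke^{-a|y_i|}\,dt,
\end{equation}
with the integral over the same region.

For odd $k$, the linear map $t\mapsto y$ has determinant $2$, so the integral is at most $(2/a)^k$.

For any $k$, we may instead drop the factor with $y_k$ and integrate $t_k,\dots,t_3$ over $\mathbb R$. This leaves $(2/a)^{k-2}\iint e^{-a|t_1+t_2|}dt_1dt_2$. In a quadrant $\{t_1\ge-L_1,\,t_2\ge-L_2\}$, fixing $t_1+t_2=y$ confines $t_1$ to an interval of length $\max(y+L_1+L_2,0)$. The double integral over this quadrant is therefore at most $B(1+\max(L_1+L_2,0))$. By symmetry, the same holds for $\{t_1\le L_1,\,t_2\le L_2\}$.

The constraints $h_1,h_2\ge h_0$ give a quadrant of the first type, with $L_1+L_2=\log(u\mu n/h_0^2)$. This proves \eqref{eq:cycle} for even $k$. For the last claim, label $v,w$ as $1,2$. The upper bounds on their weights give a quadrant of the second type, with $L_1+L_2=\log(H_vH_w/(u\mu n))$.
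\end{proof}

For $k=3$ and $k=4$, the sums in \eqref{eq:cycle} satisfy
\begin{align*}
n^{3a}\sum_uu^{3a-1}&\asymp T_n,\\
n^{4a}\sum_uu^{4a-1}\log(2+un)&\asymp Q_n,
\end{align*}
with $T_n$ as in \eqref{eq:T} and
\[
Q_n=\begin{cases}n^{4a}\log n,&\tau<5/2,\\ n\log^2n,&\tau=5/2,\\ n,&\tau>5/2.\end{cases}
\]
In particular, all our models have $O(T_n)$ triangles in expectation.

In an IRG, a cycle is present with probability at most $\E\,\Pi_1$. By \eqref{eq:Pi} and the bounds on its integral, every IRG therefore has
\begin{equation}\label{eq:irgcounts}
\begin{split}
\E[\#\text{triangles}]&\le Bn^{3a},\\
\E[\#\text{squares}]&\le Bn^{4a}\log n.
\end{split}
\end{equation}

\section{Lower bounds for the sample size}\label{app:lower}
We prove Theorem~\ref{thm:main}(i) and the first statement of Theorem~\ref{thm:design}. Let
\[
Z=\sum_{C\subseteq\Gamma}|C|\,2^{|C|}\omega(C)=Z_3+Z_{\ge4},
\]
where we split the sum by cycle length. Condition on the design and the weights. By Theorem~\ref{thm:flip} and $\bar p_e\le\kappa_e$, the samples of the GIRG and of the matched IRG are within total variation distance $\min(1,Z)$. Thus every test has risk at least $1-\E\min(1,Z)$, even if it knows the weights. The probability that the sample contains a cycle is also at most $\E\min(1,Z)$. It therefore suffices to show that $Z\to0$ in probability.

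Let $N_k$ be the number of $k$-cycles in $\Gamma$. By Lemma~\ref{lem:cycle},
\begin{equation}\label{eq:Z3}
\E Z_3\le BT_n\,\E N_3/n^3.
\end{equation}
Suppose next that $\E N_k\le(\rho n)^k$ for all $k\ge4$, where $\rho^4Q_n\to0$. Then $\rho n^a\to0$, because $Q_n\ge n^{4a}$. Using $u^{ak}\le u^{4a}$ in \eqref{eq:cycle}, we obtain
\begin{equation}\label{eq:Z4}
\E Z_{\ge4}\le\frac{Q_n}{n^{4a}}\sum_{k\ge4}(B\rho n^a)^k=O(\rho^4Q_n)\to0.
\end{equation}
If $|\Gamma|\le M$, the squares of the adjacency eigenvalues of $\Gamma$ sum to at most $2M$. Counting closed walks then gives
\begin{equation}\label{eq:Nk}
N_k\le(2M)^{k/2},
\end{equation}
so that we may take $\rho=\sqrt{2M}/n$.

For $\tau<5/2$, the logarithm in $Q_n$ makes \eqref{eq:Z4} too weak for vertex and star sampling. The next lemma removes it by excluding unlikely weights.

\begin{lemma}\label{lem:nolog}
If $\tau<5/2$ and $|\Gamma|\le M\ll n^{\tau-1}$, then $Z_{\ge4}\to0$ in probability.
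\end{lemma}

\begin{proof}
Condition on $\Gamma$, and let $D_v$ be the degree of $v$ in $\Gamma$. Put $\theta=\sqrt M\,n^{a-1}$, so that $\theta^2=M/n^{\tau-1}\to0$. For $D_v\ge1$, define
\[
H_v=h_0\Big(\frac{M}{\theta D_v}\Big)^{1/(\tau-1)}.
\]
The event $\mathcal E$ that $h_v\le H_v$ for all these $v$ fails with probability at most $\sum_v\theta D_v/M\le2\theta$. Furthermore,
\[
H_vH_w=h_0^2\,n\Big(\frac{M}{D_vD_w}\Big)^{1/(\tau-1)}.
\]
For a cycle $C$ of length $k\ge4$, let $D(C)$ be the maximum of $D_vD_w$ over its edges. Apply the last part of Lemma~\ref{lem:cycle} to a maximizing edge. Since $4a>1$, the sum $\sum_uu^{ak-1}(1+\log(1/u))$ is bounded uniformly in $k\ge4$. Hence
\begin{equation}\label{eq:trunc}
\E[\omega(C);\mathcal E]\le(Bn^{a-1})^k\Big(1+\log_+\frac M{D(C)}\Big).
\end{equation}

Let $\Gamma_y$ consist of the edges of $\Gamma$ with $D_vD_w\le y$. For any real vector $\xi$,
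\[
2\sum_{vw\in\Gamma_y}|\xi_v\xi_w|\le\sqrt y\sum_{vw\in\Gamma}\Big(\frac{\xi_v^2}{D_v}+\frac{\xi_w^2}{D_w}\Big)\le\sqrt y\sum_v\xi_v^2.
\]
So the eigenvalues of $\Gamma_y$ have modulus at most $\sqrt y$, and $\Gamma_y$ has at most $2My^{(k-2)/2}$ cycles of length $k$. Taking $y=Me^{-x}$ and integrating over $x$ yields
\[
\sum_{|C|=k}\log_+\frac M{D(C)}\le2M^{k/2}\int_0^\infty e^{-x(k-2)/2}dx\le2M^{k/2}.
\]
Together with \eqref{eq:Nk} and \eqref{eq:trunc}, this gives $\E[Z_{\ge4};\mathcal E]\le\sum_{k\ge4}(B\theta)^k\to0$, uniformly in $\Gamma$.
\end{proof}

We now treat the designs. Whenever $\E|\Gamma|\ll M'$, Markov's inequality provides a deterministic $M\ll M'$ such that $|\Gamma|\le M$ w.h.p. Replacing $\Gamma$ by the empty graph otherwise, we may assume that $|\Gamma|\le M$ always.

\emph{General designs and vertex sampling.} Let $M\ll M^*$ and $\rho=\sqrt{2M}/n$, so that $\rho^3T_n\to0$. Then $\E Z_3\to0$ by \eqref{eq:Z3} and \eqref{eq:Nk}. If $\tau\ge5/2$, then $\rho\ll n^{-1/3}$, so $\rho^4Q_n\to0$ and \eqref{eq:Z4} applies. If $\tau<5/2$, Lemma~\ref{lem:nolog} applies, because $M^*\le n^{\tau-1}$. This covers vertex sampling with $s\ll s^*$, for which $\E|\Gamma|\le s^2n^2\ll M^*$.

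\emph{Edge sampling.} Here $\E N_k\le(sn)^k$ and $s^*=\min(T_n^{-1/3},Q_n^{-1/4})$ for large $n$. Apply \eqref{eq:Z3}, and \eqref{eq:Z4} with $\rho=s$.

\emph{Star sampling.} A triangle of $\Gamma$ contains at least two egos, so $\E Z_3\le Bs^2T_n$. This tends to zero, since $(s^*)^2T_n=O(1)$. Also $\E|\Gamma|\le sn^2$, so we may take $M\ll s^*n^2$. If $\tau\ge5/2$, then $s^*=Q_n^{-1/2}$, and \eqref{eq:Z4} applies with $\rho=\sqrt{2M}/n$. If $\tau<5/2$, then $s^*n^2=n^{\tau-1}$, and Lemma~\ref{lem:nolog} applies.\qed

\section{Upper bounds for the sample size}\label{app:tests}
We prove Theorem~\ref{thm:main}(ii). By independently discarding selected vertices, pairs or egos, we can lower the sampling rate. We may therefore assume that
\[
s=\lambda s^*,\qquad\lambda\to\infty,\qquad\lambda\le\log\log n.
\]

\subsection{The tests}
Let $r_v=1$ if $v$ is an ego in star sampling, and $r_v=s$ otherwise. In vertex sampling we consider only selected vertices. Call $v$ \emph{$y$-light} if its degree in the sample is at most $4r_vy$. Call a square $v_1v_2v_3v_4$ \emph{$(g,h)$-light} if $v_1,v_3$ are $g$-light and $v_2,v_4$ are $h$-light. In star sampling we also require that $v_1,v_3$ are egos.

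We report geometry if the sample contains the following subgraph.
\begin{enumerate}
\item[(a)] Vertex or edge sampling with $\tau\ge7/3$, or star sampling with $\tau>5/2$: any triangle.
\item[(b)] Star sampling with $\tau=5/2$: any square.
\item[(c)] Vertex sampling with $\tau<7/3$: a triangle of $h$-light vertices, where $m=n\lambda^{-2/a}$ and $h=\sqrt m$.
\item[(d)] Edge sampling with $\tau<7/3$: a $(g,h)$-light square, where $m=n\lambda^{-2/a}$ and $(g,h)=(2^{-j}\sqrt m,2^j\sqrt m)$ for some integer $1\le j\le\frac{\tau-2}4\log_2n$.
\item[(e)] Star sampling with $\tau<5/2$: a $(g,h)$-light square, where $m=n\lambda^{-1/a}$, $h=m^{1/(\tau-1)}$ and $g=m/h$.
\end{enumerate}

\subsection{Degrees and weights}
Whenever a test asks if $v$ is $y$-light, we have $y\ll n$ and $r_vy\ge n^{\delta}$ for some fixed $\delta>0$. Indeed, $sh=n^{(\tau-2)/2+o(1)}$ in (c), and $sg\ge n^{(\tau-2)/4+o(1)}$ in (d). In (e), $sh=n^{(\tau-2)^2/(\tau-1)+o(1)}$, and the level $g=n^{(\tau-2)/(\tau-1)+o(1)}$ is used only for egos.

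Condition on $h_v$, on $x_v$ in the GIRG, and on whether $v$ is selected. The sample degree of $v$ is then binomial. Since both $f_n$ and $\bar p$ satisfy \eqref{eq:irg}, its mean lies between $cr_v\min(h_v,n)$ and $r_vh_v$, where $c=Kh_0/(2\mu)$. By Chernoff's bound, each implication in
\begin{equation}\label{eq:light}
h_v\le2y\ \Longrightarrow\ v\text{ is $y$-light}\ \Longrightarrow\ h_v\le8y/c
\end{equation}
fails with probability at most $e^{-r_vy/2}$. A union bound shows that w.h.p.\ \eqref{eq:light} holds for all vertices and all levels used for them. This is true in the GIRG and uniformly over IRGs.

\subsection{Error in IRGs}
In case (a), \eqref{eq:irgcounts} bounds the expected number of sampled triangles by $Bs^3n^{3a}$, or by $Bs^2n^{3a}$ for star sampling. Both bounds tend to zero in the stated ranges of $\tau$. In case (b), a sampled square has two opposite egos. The expected number of sampled squares is thus at most $Bs^2n\log n=B\lambda^2/\log n\to0$.

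For the other cases, we use $f_n(h_i,h_j)\le h_ih_j/(\mu n)$ and $\E[h_1^2;h_1\le y]\le By^{2a}$. For $k\in\{3,4\}$, the expected number of cycles $v_1\dots v_k$ in the network with $h_{v_i}\le8y_i/c$ for all $i$ is then at most $B\prod_iy_i^{2a}$. By \eqref{eq:light}, the probability of reporting geometry is at most $o(1)$ plus
\begin{align*}
Bs^3m^{3a}&=B\lambda^{-3}&&\text{in (c)},\\
Bs^4m^{4a}\log n&=B\lambda^{-4}&&\text{in (d)},\\
Bs^2m^{4a}&=B\lambda^{-2}&&\text{in (e)}.
\end{align*}

\subsection{Error in the GIRG}
For $h_0^2\le m\le\mu n$, divide the torus into $\lceil(\mu n/m)^{1/d}\rceil^d\asymp n/m$ equal cubes, called \emph{$m$-cells}. By \eqref{eq:girg}, two vertices in one $m$-cell whose weights have product at least $m$ connect with probability $K$. For $y\ge h_0$, the expected number of vertices in an $m$-cell with weight in $[y,2y)$ is of order
\[
b(y)=my^{1-\tau}.
\]

A triangle in the sample is \emph{local at scale $h$} if it lies in one $m$-cell, with $m=h^2$, and its weights are in $[h,2h)$. A square in the sample is \emph{local at scale $(g,h)$} if it lies in one $m$-cell, with $m=gh$, and its weights alternate between $[g,2g)$ and $[h,2h)$. In star sampling, the two vertices of the square with weight in $[g,2g)$ must also be egos.

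We have $b(h)=m^a$ for triangles and $b(g)b(h)=m^{2a}$ for squares. The expected numbers at one scale are therefore of order
\begin{equation}\label{eq:local}
\frac nm\,m^{3a}s^3\quad\text{and}\quad\frac nm\,m^{4a}s^4,
\end{equation}
respectively. For star sampling, both powers of $s$ are replaced by $s^2$.

Let $X$ count the local triangles in cases (a) and (c), and the local squares in the other cases, at the following scales. In (c)--(e) we use the scales of the test. In (a) we use $h=2^jh_0\le n^{1/3}$ with $j\ge0$, but only $h=h_0$ for star sampling. In (b) we use all pairs $g=2^ih_0\le n^{1/20}$, $i\ge0$, and $h=2^j\in[n^{1/5},n^{1/4}]$. A cycle is local at no more than one of these scales. Summing \eqref{eq:local} gives
\[
\E X\asymp\begin{cases}
\lambda^3&\text{in (a), vertex or edge sampling},\\
\lambda^2&\text{in (a), star sampling, and in (b)},\\
\lambda^{2/a-3}&\text{in (c)},\\
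\lambda^{2/a-4}&\text{in (d)},\\
\lambda^{1/a-2}&\text{in (e)}.
\end{cases}
\]
Since $a<1/2$, we have $\E X\to\infty$ in all cases.

We next show that $\Var X\le B\,\E X$. Vertex-disjoint cycles are counted independently. It thus suffices to show that, given that a cycle $C$ is counted, the expected number of counted cycles $C'$ that meet $C$ is bounded. Condition on all variables attached to the vertices of $C$ and to the pairs among them. At most three cycles $C'$ have the same vertex set as $C$. Every other $C'$ has a \emph{new} vertex, outside $C$.

Once the scale of $C'$ is fixed, a shared vertex determines its cell. Each new vertex with weight in $[y,2y)$ then contributes a factor $O(b(y))$ to the expectation, or $O(sb(y))$ if it must be selected. In edge sampling, each edge of $C'$ that meets a new vertex contributes a factor $s$. Except in (b), the weight of a shared vertex also determines the scale. We check the cases in turn.
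\begin{itemize}
\item For triangles in vertex or edge sampling, $j$ new vertices meet at least $j$ edges. They contribute $O((sm^a)^j)$, and $sm^a\to0$ at all scales used. For triangles in star sampling, $b(h_0)=O(1)$.
\item In (d), $b(g)\ge b(h)\ge m^an^{-(\tau-2)/2}\ge1$, because $\tau<7/3$. If there are $j_1$ new vertices of one weight class and $j_2$ of the other, they meet at least $2j$ edges, where $j=\max(j_1,j_2)$. The contribution is $O((s^2m^{2a})^j)=O(1)$.
\item In (e), $b(h)=1$ and $sb(g)=1/\lambda$.
\item In (b), there are $O(\log^2n)$ scales. At each of them $b(h)=g/\sqrt h\le n^{-1/20}$ and $sb(g)=sh/\sqrt g=O(n^{-1/4})$. The total contribution is $o(1)$.
\end{itemize}

By Chebyshev's inequality, $\P(X=0)\le B/\E X\to0$. Hence the sample w.h.p.\ contains a local triangle or square of the required kind. In cases (c)--(e), this cycle is light by \eqref{eq:light}. The test therefore reports geometry w.h.p.\qed

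\end{document}
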